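# The possible distributions of the functional objective general index

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional objective general index of $p$ ordered variates is a sum of increasing integrable scores, chosen by an integral equation that involves the copula. For $p=1$ it is known to be standard Gaussian. We ask which laws it can have for larger $p$. For $p=2$, they are exactly the laws with mean 0, variance 2, a finite third absolute moment and at least three support points. For $p\ge3$, we give a necessary and sufficient condition among laws of finite variance. In particular, a centered law with a finite variance other than $p$ occurs if and only if both of its tails have a convergent logarithmic integral. A bivariate copula has at most one index. For each $p\ge 3$, we construct a copula with a positive density that has two indices giving different rankings, although their scores have moments of every order below two.

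Keywords: complete mixability, copula, general index, logarithmic integral, non-uniqueness, Stein identity.

## 1 Introduction

Suppose that individuals are measured on $p$ variates, and that a large value is desirable in each of them. One way to rank the individuals is to convert every variate into a score and add the scores. The objective general index (OGI) of Sei [8] chooses the scores so that their sum is positively correlated with every variate. Its linear version rests on the diagonal scaling theorem of [5]. Its functional version allows increasing integrable scores, and selects them by an integral equation that depends only on the copula.

For one variate, this equation has exactly one solution, and the index is standard Gaussian ([8], Theorem 4). A Gaussian copula also has a Gaussian index ([8], Theorem 5). For a general copula, there is at most one solution in the domain of a convex functional that contains the variances of the scores ([8], Lemma 5). In [9], the equation is studied as a Stein-type identity for scores of finite variance. Existence is obtained there under a copositivity condition, and uniqueness under a condition on the support. To our knowledge, neither the possible laws of the index nor uniqueness without second moments has been determined.

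We examine how much of the univariate theorem survives for several variates. The shape of the law is almost unrestricted already for $p=2$, where we find all the possible laws. Two-point laws are an exception: every other bounded law with mean 0 and variance 2 occurs, but they do not.

For $p\ge3$, we find all the possible laws of finite variance. The exception disappears, and even the variance of the index need not be $p$. A centered law $\mu$ with another finite variance occurs exactly when
$$
\int_1^\infty \frac{-\log\mu((x,\infty))}{x^2}\,dx<\infty
\quad\text{and}\quad
\int_1^\infty \frac{-\log\mu((-\infty,-x))}{x^2}\,dx<\infty. \tag{1}
$$
Integrals of this type are familiar from quasi-analyticity and the moment problem (e.g. [4]). The same construction gives a copula with two different indices. Thus the exponent 2 in the known uniqueness result cannot be lowered.

A similar difference between two and three summands is known for random variables without a mean. The expectation of a sum of two variables, when it exists, depends only on their marginal laws [10]. In contrast, three Cauchy variables with fixed marginals can add up to different constants ([1], [7]). Here the scores do have means, and the discrepancy appears in the variance of their sum.

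Section 2 sets up the problem. Sections 3 and 4 treat $p=2$ and $p\ge3$, and Section 5 works out examples. Uniqueness is the subject of Section 6. Section 7 discusses the scope of the results. Two lemmas are proved in the appendix.

## 2 Attainable distributions

Let $(X_1,\dots,X_p)$ have uniform marginals on $(0,1)$. Its law is the copula. We write $E[G;A]$ for $E[G1_A]$.

**Definition 1.** A *solution* is a tuple $(y_1,\dots,y_p)$ of continuously differentiable integrable functions on $(0,1)$, with $y_i'>0$ and $\int_0^1y_i=0$, such that $G=\sum_i y_i(X_i)$ satisfies
$$
E[G;X_i>\xi]=\frac1{y_i'(\xi)},\qquad 0<\xi<1,\quad i=1,\dots,p. \tag{2}
$$
We call $Y_i=y_i(X_i)$ the *scores* and $G$ the *functional OGI*. An *$L^q$ solution* is one with $E|Y_i|^q<\infty$ for all $i$.

Equation (2) is equation (13) of [8]. Integrability of $y_i$ is equivalent to the condition $\int_0^1\xi(1-\xi)y_i'(\xi)d\xi<\infty$ used there.

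**Definition 2.** Let $1\le q<\infty$. A law $\mu$ on $\mathbb R$ is *$q$-attainable* in dimension $p$ if it is the law of $G$ for some copula and some $L^q$ solution. *Attainable* means 1-attainable.

We will work with the Stein form of (2), which is due to [9]. The following version needs only first moments.

**Lemma 1.** (a) For a solution, $Y_i$ has the density
$$
f_i(t)=E[G;Y_i>t], \tag{3}
$$
and
$$
E[G\zeta(Y_i)]=E[\zeta'(Y_i)] \tag{4}
$$
for every absolutely continuous $\zeta$ with $\zeta'\in L^1(\mathbb R)$.

(b) Let $\boldsymbol Y$ be an integrable random vector and $G=\sum_iY_i$. If (4) holds for all $i$ and all $\zeta\in C_c^\infty(\mathbb R)$, then (3) is a continuous density of $Y_i$. If also $E\boldsymbol Y=\mathbf 0$ and these densities are positive on $\mathbb R$, then the quantile functions of the $Y_i$ form a solution for the copula of $\boldsymbol Y$, with index $G$.

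*Proof.* (a) On the range of $y_i$, (3) is (2) after a change of variable. Outside the range, both sides vanish because $EG=0$. Multiply (3) by $\zeta'(t)$ and integrate to get (4).

(b) By (4), the law of $Y_i$ and the measure $E[G;Y_i>t]\,dt$ have the same distributional derivative. They therefore differ by a multiple of Lebesgue measure. The multiple is zero since $E[G;Y_i>t]\to0$ as $t\to\infty$. In particular $Y_i$ has no atoms, so (3) is continuous. The change of variable in (a) now gives (2). □

Table 1 compares the univariate theorem of [8] with the results below.

Table 1: The symbol • means that the property holds for every copula and every solution. The symbol — means that there is a counterexample.

| | $p=1$ | $p=2$ | $p\ge3$ |
|---|:-:|:-:|:-:|
| $G$ is Gaussian | • | — | — |
| $G$ takes more than two values | • | • | — |
| $E\lvert G\rvert^3<\infty$ | • | • | — |
| $EG^2=p$ | • | • | — |
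| There is no other solution | • | • | — |

## 3 Two variates

**Theorem 1.** Let $q\ge1$. A law $\mu$ is $q$-attainable in dimension 2 if and only if its support has at least three points and
$$
\int g\,d\mu=0,\qquad \int g^2d\mu=2,\qquad \int|g|^{q+2}d\mu<\infty.
$$

The proof occupies this section.

### 3.1 Necessity

Let $r\ge 0$. Apply (4) to the odd function with $\zeta'(t)=|t|^r1_{\{|t|\le n\}}$, and sum over $i$. Since
$$
G\{\zeta(Y_1)+\zeta(Y_2)\}=(Y_1+Y_2)\int_{-Y_2}^{Y_1}\zeta'(t)\,dt
$$
is non-negative and increases with $n$, we obtain
$$
E\left[G\int_{-Y_2}^{Y_1}|t|^r\,dt\right]=E|Y_1|^r+E|Y_2|^r.
$$
The case $r=0$ gives $EG^2=2$. Among intervals of length $|G|$, the integral of $|t|^q$ is smallest on the one centered at zero. Hence
$$
E|G|^{q+2}\le 2^q(q+1)\left(E|Y_1|^q+E|Y_2|^q\right).
$$

It remains to exclude two-point laws. Put $W=(Y_1-Y_2)/2$, so that $Y_1=G/2+W$ and $Y_2=G/2-W$. Define
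$$
\alpha_t(g)=(g-\mathrm it)e^{\mathrm itg/2}.
$$
We call a finite signed measure $m(dg,dw)$ with $\int|g|\,d|m|<\infty$ *balanced* if
$$
\int\alpha_t(g)e^{\mathrm itw}\,dm=\int\overline{\alpha_t(g)}\,e^{\mathrm itw}\,dm=0,\qquad t\in\mathbb R. \tag{5}
$$
For the law of $(G,W)$, these equations are (4) with the test functions $e^{\mathrm itY_1}$ and $e^{-\mathrm itY_2}$. Thus this law is balanced if and only if (4) holds for $i=1,2$ and all $\zeta\in C_c^\infty$. One direction follows by a smooth cutoff, and the other by Fourier inversion.

A direct calculation gives
$$
\operatorname{Im}\{\overline{\alpha_t(a)}\alpha_t(b)\}=(ab+t^2)\sin\theta+2\theta\cos\theta,\qquad \theta=\frac{t(b-a)}2. \tag{6}
$$
Suppose that $G$ takes exactly two values $a$ and $b$. Then (5) is a homogeneous $2\times2$ linear system for $E[e^{\mathrm itW};G=a]$ and $E[e^{\mathrm itW};G=b]$. These quantities are non-zero near $t=0$. The determinant, a non-zero constant times (6), must therefore vanish near $t=0$. But (6) is analytic in $t$ and equals $-2\pi$ when $\theta=\pi$. This is a contradiction.

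### 3.2 Balanced measures on three lines

An even positive $C^2$ probability density $\psi$ is called *$\varepsilon$-flat* if $|\psi'|\le\varepsilon\psi$ and $|\psi''|\le\varepsilon\psi$. The density
$$
\psi_s(w)=\frac1{\pi s\cosh(w/s)}
$$
is $1/L$-flat whenever $s\ge L\ge1$, and so is any mixture of such densities.

For $a,b\in\mathbb R$, put $\delta=|a-b|/2$ and define
$$
K_{ab}\psi(w)=\frac12\int_{-1}^1(ab\,\psi-\psi'')(w+\delta x)\,dx+\psi(w+\delta)+\psi(w-\delta).
$$
For an $\varepsilon$-flat $\psi$, this function is even and has integral $ab+2$. Since $|\log\psi(w+x)-\log\psi(w)|\le\varepsilon|x|$, we have
$$
|K_{ab}\psi-(ab+2)\psi|\le\varepsilon\{2(|ab|+2)\delta+3\}\psi\qquad\text{if }\varepsilon\delta\le1. \tag{7}
$$

For distinct $g_1,g_2,g_3$, let $N[g_1,g_2,g_3;\psi]$ be the signed measure on $\{g_1,g_2,g_3\}\times\mathbb R$ whose density on the line $g=g_1$ is
$$
\frac{K_{g_2g_3}\psi(w)}{(g_1-g_2)(g_1-g_3)}.
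$$
The densities on the other two lines are obtained by cyclic permutation.

**Lemma 2.** The measure $N[g_1,g_2,g_3;\psi]$ is balanced. It integrates $1,g,g^2$ to $1,0,2$, respectively.

*Proof.* The Fourier multiplier of $K_{ab}$ is (6) divided by $\theta$. Put $z_k=\alpha_t(g_k)$ and $V=(g_1-g_2)(g_2-g_3)(g_3-g_1)$. For $t\ne0$, the first integral in (5) equals
$$
\frac{2\hat\psi(t)}{tV}\left\{z_1\operatorname{Im}(\bar z_2z_3)+z_2\operatorname{Im}(\bar z_3z_1)+z_3\operatorname{Im}(\bar z_1z_2)\right\}.
$$
The expression in braces vanishes for any three complex numbers. Its conjugate gives the second equation in (5), and $t=0$ follows by continuity.

Let $\Lambda$ be the linear functional on quadratic polynomials that sends $1,g,g^2$ to $1,0,2$. The mass on the line $g=g_1$ is
$$
\frac{g_2g_3+2}{(g_1-g_2)(g_1-g_3)}=\Lambda\left(\frac{(g-g_2)(g-g_3)}{(g_1-g_2)(g_1-g_3)}\right).
$$
The second claim follows by Lagrange interpolation. □

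We next average these measures against the squared Vandermonde determinant. This device comes from the random quadrature of Ermakov and Zolotukhin [3].

**Lemma 3.** Let $\nu$ be a law with mean 0 and variance 2, whose support is bounded and has at least three points. There is $\varepsilon>0$ with the following property. For each $\varepsilon$-flat $\psi$, there are even probability densities $k_0(g,\cdot)$, $g\in\operatorname{supp}\nu$, between $\psi/2$ and $3\psi/2$, such that $k_0(g,w)\nu(dg)dw$ is balanced.

*Proof.* The support condition gives $c_\nu=\int V^2d\nu^{\otimes3}>0$. The measure $c_\nu^{-1}\int V^2N[g_1,g_2,g_3;\psi]\,d\nu^{\otimes3}$, where the integral is over distinct triples, is balanced. By symmetry it equals $k_0(g,w)\nu(dg)dw$, with
$$
k_0(g,w)=\frac3{c_\nu}\iint(g-a)(g-b)(a-b)^2K_{ab}\psi(w)\,\nu(da)\nu(db).
$$
The function $Q(g)=\int k_0(g,w)dw$ is obtained by replacing $K_{ab}\psi$ with $ab+2$. It is a polynomial of degree at most two. By Lemma 2, $Q-1$ is orthogonal to $1,g,g^2$ in $L^2(\nu)$, and hence to itself. Thus $Q=1$. Now (7) gives $|k_0(g,\cdot)-\psi|\le C\varepsilon\psi$ for small $\varepsilon$, where $C$ depends only on $\nu$. □

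### 3.3 Sufficiency

Let $\mu$ satisfy the conditions of Theorem 1. We construct even probability densities $k(g,\cdot)$ such that $k(g,w)\mu(dg)dw$ is balanced. If the support is bounded, Lemma 3 does this with $\psi=\psi_L$ and $L$ large. Assume that the support is unbounded.

Among three support points, two have a non-negative product. Choose disjoint compact neighborhoods $I_1,I_2$ of these two points such that $ab+2\ge1$ on $I_1\times I_2$. Let $\mu^{(1)},\mu^{(2)}$ be the normalized restrictions of $\mu$ to them. Fix $R_0\ge1$ such that $(-R_0,R_0)$ contains $I_1$, $I_2$ and a third support point. For $R\ge R_0$ and $L\ge1$, consider
$$
\int_{|g|>R}\iint\frac{(g-a)(g-b)}{ab+2}\,N[g,a,b;\psi_{L|g|}]\;\mu^{(1)}(da)\mu^{(2)}(db)\,\mu(dg). \tag{8}
$$
The densities of the integrand on the lines over $g$ and over $a$ are, respectively,
$$
\frac{K_{ab}\psi_{L|g|}}{ab+2}\qquad\text{and}\qquad\frac{(g-b)K_{gb}\psi_{L|g|}}{(b-a)(ab+2)}.
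$$
We may use (7) with $\varepsilon=1/(L|g|)$, because each $\delta$ is at most $|g|$. For large $L$, the first function is a probability density between $\psi_{L|g|}/2$ and $3\psi_{L|g|}/2$. The second is bounded in absolute value by $Cg^2\psi_{L|g|}$, and so is the density over $b$. Here and below, $C$ does not depend on $R$ or $L$.

Consequently (8) converges to a balanced measure $k_1(g,w)\mu(dg)dw$. For $|g|>R$, the function $k_1(g,\cdot)$ is a probability density bounded by $3\psi_{L|g|}/2$. For $|g|\le R$, we have $|k_1(g,\cdot)|\le C\eta\psi_*$, where
$$
\eta=\int_{|g|>R}g^2d\mu,\qquad \psi_*=\frac1\eta\int_{|g|>R}g^2\psi_{L|g|}\,\mu(dg).
$$

Fix $R$ so that $C\eta\le1/4$, and put $\rho(g)=\int k_1(g,w)dw$. Then $\rho=1$ outside $[-R,R]$ and $|\rho|\le1/4$ inside. Moreover, $\rho$ does not depend on $L$. By Lemma 2, the positive measure $(1-\rho)\mu$ integrates $g$ and $g^2-2$ to zero. Its normalization $\nu$ therefore satisfies the assumptions of Lemma 3.

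Since $\psi_*$ is $1/L$-flat, we can choose $L$ so large that Lemma 3 applies to $\nu$ and $\psi_*$. Set
$$
k=(1-\rho)k_0+k_1.
$$
Then $\int k(g,w)dw=1$, and $\psi_*/8\le k(g,\cdot)\le3\psi_*$ for $|g|\le R$. Hence $k(g,w)\mu(dg)dw$ is a balanced probability measure.

Let $(G,W)$ have this law. Then $G\sim\mu$. Since $\int|w|^q\psi_s(w)dw$ is proportional to $s^q$, the assumption $\int|g|^{q+2}d\mu<\infty$ gives $E|W|^q<\infty$. This moment is also finite in the bounded case. In both cases, $G/2\pm W$ are centered and have densities that are locally bounded away from zero. Lemma 1(b) completes the proof of Theorem 1. □

## 4 Three or more variates

### 4.1 The criterion

Let $\mu$ be a centered law with variance $0<\sigma^2<\infty$. Write $g_\pm=\max(\pm g,0)$ and $m=\int g_+d\mu=\int g_-d\mu$. Define
$$
M_\pm(x)=\int_{\pm g>x}|g|\,d\mu,\qquad x_\pm(h)=\inf\{x>0\mid M_\pm(x)\le h\},\quad 0<h<m.
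$$
The functions $x_\pm$ are positive and non-increasing, and $x_\pm(h)>x$ if and only if $h<M_\pm(x)$. Hence the map $h\mapsto\pm x_\pm(h)$ sends the measure $dh/x_\pm(h)$ on $(0,m)$ to the restriction of $\mu$ to $\{\pm g>0\}$. This pairing of the two tails is studied in [6]. Put
$$
\kappa_\pm(h)=\int_0^{\min(h,m)}\frac{d\eta}{x_\pm(\eta)},\qquad \kappa=\kappa_++\kappa_-.
$$
For $h\le m$, the number $\kappa(h)$ is the least mass of a part of $\mu$ on which both $g_+$ and $g_-$ have integral $h$. Finally, let
$$
\Delta(t)=|\sigma^2-p|+\int_{|g|>t}g^2d\mu.
$$

**Theorem 2.** Let $p\ge3$ and $q\ge1$. A centered law $\mu$ with $0<\sigma^2<\infty$ is $q$-attainable in dimension $p$ if and only if
$$
\int_1^\infty t^{q-1}\,\kappa\!\left(\frac{\Delta(t)}t\right)dt<\infty. \tag{9}
$$

Every index is centered, and it is non-degenerate by (2). For $q\ge2$ it also has finite variance, so the theorem then describes all $q$-attainable laws.

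### 4.2 Necessity

We first note that, for $G\sim\mu$, any event $A$ and $0\le h\le m/2$,
$$
\kappa_\pm(h)\le P(A)+\frac{(h-E[G_\pm;A])_+}{x_\pm(m/2)}. \tag{10}
$$
Indeed, for $h>0$ and $x=x_\pm(h)\ge x_\pm(m/2)$, we have
$$
E[G_\pm;A]\le xP(A)+E(G_\pm-x)_+=xP(A)+h-x\kappa_\pm(h).
$$

Consider an $L^q$ solution with $G\sim\mu$. For $t\ge1$, put $\Omega_{i,t}=\{|Y_i|>t\}$, $\Omega_t=\bigcup_i\Omega_{i,t}$ and
$$
\epsilon(t)=\sum_i\{P(\Omega_{i,t})+f_i(t)+f_i(-t)\}.
$$
Then $\int_1^\infty t^{q-1}\epsilon(t)dt<\infty$.

Let $T_t(x)=\max(-t,\min(x,t))$. By (4),
$$
E\Big[G\sum_iT_t(Y_i)\Big]=p-\sum_iP(\Omega_{i,t}).
$$
The sum $\sum_iT_t(Y_i)$ equals $G$ outside $\Omega_t$ and is bounded in absolute value by $pt$. Therefore
$$
\left|\sigma^2-p-E[G^2;\Omega_t]\right|\le\epsilon(t)+pt\,E[|G|;\Omega_t]. \tag{11}
$$
For large $t$, the left side is at least $\Delta(pt)/2$. If $\sigma^2=p$, this follows from $\{|G|>pt\}\subset\Omega_t$. Otherwise, both the left side and $\Delta(pt)$ tend to $|\sigma^2-p|>0$.

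By (3), $E[G;\Omega_{i,t}]=f_i(t)-f_i(-t)$. Since $|G|=2G_\pm\mp G$, we have, for either sign,
$$
E[|G|;\Omega_t]\le\sum_iE[|G|;\Omega_{i,t}]\le2pE[G_\pm;\Omega_t]+\epsilon(t).
$$
Put $\tau=4p^2t$. For large $t$, (11) now gives
$$
\frac{\Delta(\tau)}\tau\le\frac{\Delta(pt)}{4p^2t}\le E[G_\pm;\Omega_t]+\epsilon(t).
$$
By (10), $\kappa(\Delta(\tau)/\tau)\le C\epsilon(t)$ for large $t$. This proves (9).

### 4.3 A construction from blocks

Let $H=\{\boldsymbol z\in\mathbb R^p\mid\sum_iz_i=0\}$, with the measure $dz_1\cdots dz_{p-1}$. Put $v(t)=e^{-|t|}/2$. For a function $u$ and $s>0$, write $u_s(t)=u(t/s)/s$.

The next lemma allows us to perturb the common marginal law of $p\ge3$ variables while their sum stays constant. It is a statement about complete mixability in the sense of [11]. Appendix A.1 proves it by an explicit formula, which also shows that the density depends measurably on the parameters used below.

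**Lemma 4.** Let $p\ge3$. There are constants $c,C>0$ and a positive continuous probability density $\omega$ on $H$ with the following properties.

(a) The density $\omega$ is even and permutation invariant, and $\omega(\boldsymbol z)\le Ce^{-c|\boldsymbol z|}$. Its one-dimensional marginal $u$ is Lipschitz, with $u\le Cv$ and $|u'|\le Cv$ almost everywhere.

(b) Suppose that $|g|\le s$, $|r|\le v_s/(18p)$ and $\int r=\int tr(t)dt=0$. Then there is an exchangeable vector $\boldsymbol Z$ in $H$, with density between $\omega/2$ and $3\omega/2$, such that $g/p+sZ_i$ has the density $u_s(\cdot-g/p)+r$.

**Lemma 5.** Let $p\ge3$, and let $\mu=\sum_{j\ge j_0}\mu_j$ be a law with finite variance, where $j_0\ge0$. Assume that each $\mu_j$ is a non-negative measure on $[-2^j,2^j]$ with $\int g\,d\mu_j=0$. Put
$$
\pi_j=\mu_j(\mathbb R),\qquad A_j=\int|g|\,d\mu_j,\qquad B_j=\sum_{j_0\le l<j}\int\Big(\frac{g^2}p-1\Big)d\mu_l.
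$$
Suppose that, for some constant $\Gamma$,
$$
\pi_j+|B_j|\le\Gamma\,2^jA_j,\qquad j\ge j_0. \tag{12}
$$
Then, for all large $L$, there is an exchangeable vector
$$
\boldsymbol Y=\frac Gp\mathbf 1_p+s_J\boldsymbol Z,\qquad s_j=L2^j, \tag{13}
$$
that satisfies (4) for all $\zeta\in C_c^\infty$. Here $P(J=j,\,G\in dg)=\mu_j(dg)$, and the conditional density of $\boldsymbol Z\in H$ given $(J,G)$ lies between $\omega/2$ and $3\omega/2$. If $\sum_j2^{jq}\pi_j<\infty$ for some $q\ge1$, then $\boldsymbol Y$ is the score vector of an $L^q$ solution with index $G\sim\mu$.

*Proof.* If $A_j=0$, then (12) gives $\mu_j=0$ and $B_j=B_{j+1}=0$. Such a block needs no construction, and (14) below holds for it trivially. Assume $A_j>0$.

If $Y_i$ had the conditional density $u_{s_j}(\cdot-g/p)$, block $j$ would contribute $\int\zeta e_j$ to $E[G\zeta(Y_i)-\zeta'(Y_i)]$, where
$$
e_j(t)=\int\{g\,u_{s_j}(t-g/p)+u_{s_j}'(t-g/p)\}\,\mu_j(dg).
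$$
We have $\int e_j=0$ and $\int te_j(t)dt=B_{j+1}-B_j$. Because $\mu_j$ is centered, we may subtract $g\,u_{s_j}(t)$ from the integrand. Lemma 4(a) then gives
$$
|e_j|\le\frac C{s_j}\Big(\int g^2d\mu_j+\pi_j\Big)v_{s_j}\le\frac C{s_j}(2^jA_j+\pi_j)v_{s_j}.
$$
In this proof, $C$ depends only on $p$.

Lemma 4 cannot remove the first moment of $e_j$, so we pass it on to the next block. Let $d_j=-u_{s_j}'$. Then $\int d_j=0$, $\int td_j(t)dt=1$ and $|d_{j-1}|+|d_j|\le Cv_{s_j}/s_j$. The function
$$
r_j=e_j+B_jd_{j-1}-B_{j+1}d_j
$$
has zero integral and zero first moment. By (12) and $|B_{j+1}|\le|B_j|+2^jA_j+\pi_j$,
$$
|r_j|\le\frac{C(\Gamma+1)}LA_jv_{s_j}.
$$

Define
$$
\theta_j(g)=\frac1{A_j}\Big(\operatorname{sgn}g-\frac1{\pi_j}\int\operatorname{sgn}\,d\mu_j\Big).
$$
Then $|\theta_j|\le2/A_j$, $\int\theta_jd\mu_j=0$ and $\int g\theta_jd\mu_j=1$. For $L$ large, independently of $j$ and $g$, Lemma 4(b) applies to $r=-\theta_j(g)r_j$. We use it to define the law of $\boldsymbol Z$ given $(J,G)=(j,g)$.

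The conditional density of $Y_i$ is now $u_{s_j}(\cdot-g/p)-\theta_j(g)r_j$. Hence
$$
E[G\zeta(Y_i)-\zeta'(Y_i);J=j]=\int\zeta\,(e_j-r_j)=B_{j+1}\int\zeta d_j-B_j\int\zeta d_{j-1}. \tag{14}
$$
The sum over $j_0\le j\le n$ is $B_{n+1}\int\zeta d_n$. It tends to zero, because $(B_n)$ is bounded and $\|d_n\|_\infty\to0$. This proves (4).

Under the last assumption, (13) gives $E|Y_i|^q<\infty$. Exchangeability gives $EY_i=EG/p=0$. The density of $Y_i$ is locally bounded away from zero, so Lemma 1(b) applies. □

The proof does not require the limit $\lim B_n=\sigma^2/p-1$ to vanish. This is why the index can have a variance other than $p$.

### 4.4 Sufficiency

Assume (9). Put $h_j=2^{-j}\Delta(2^j)$, so that $h_j\le h_{j-1}/2$. Choose $j_0\ge0$ with $h_{j_0}\le m/2$.

For $j>j_0$, let $\mu_j$ be the sum, over both signs, of the images of $dh/x_\pm(h)$ on $(h_j,h_{j-1}]$ under $\pm x_\pm$. Define $\mu_{j_0}$ in the same way from $(h_{j_0},m)$, and add to it any atom of $\mu$ at zero. Then $\mu=\sum_j\mu_j$, and each block is centered. Since $M_\pm(2^j)\le h_j$, the block $\mu_j$ is supported on $[-2^j,2^j]$.

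We check (12). For $j=j_0$, we have $A_{j_0}\ge m$ and $B_{j_0}=0$. For $j>j_0$,
$$
A_j=2(h_{j-1}-h_j)\ge h_{j-1}.
$$
The measure $\nu_j=\sum_{l\ge j}\mu_l$ satisfies $\int|g|d\nu_j=2h_{j-1}$ and
$$
\pi_j\le\nu_j(\mathbb R)=\kappa(h_{j-1})\le Ch_{j-1},
$$
where $C$ depends only on $\mu$. We also have $pB_j=\sigma^2-p-\int(g^2-p)d\nu_j$. Splitting $\int g^2d\nu_j$ at $|g|=2^{j-1}$ gives
$$
p|B_j|\le\Delta(2^{j-1})+2^jh_{j-1}+pCh_{j-1}\le(2+pC)\,2^jh_{j-1}.
$$
Thus (12) holds.

The function $\kappa(\Delta(t)/t)$ is non-increasing, so (9) implies $\sum_j2^{jq}\kappa(h_{j-1})<\infty$. Hence $\sum_j2^{jq}\pi_j<\infty$, and Lemma 5 completes the proof of Theorem 2. □

## 5 Examples

Condition (9) simplifies in the main cases.

**Corollary 1.** Let $p\ge3$, and let $\mu$ be centered with $0<\sigma^2<\infty$.

(i) If $\sigma^2\ne p$, then $\mu$ is attainable if and only if (1) holds, where $-\log0=\infty$.

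(ii) If $\sigma^2=p$, then $\mu$ is attainable when $\int g^2\log(1+|g|)d\mu<\infty$, and 2-attainable when $\int|g|^3d\mu<\infty$. If the support is bounded above or below, these conditions are also necessary.

*Proof.* (i) The function $\Delta$ lies between two positive constants. For $q=1$, (9) is therefore equivalent to $\int_1^\infty\kappa(1/t)dt<\infty$. By Tonelli's theorem, this holds if and only if
$$
\int_0^{m/2}\frac{dh}{h\,x_\pm(h)}=\int_0^\infty\Big(\log\frac m{2M_\pm(x)}\Big)_+\frac{dx}{x^2}
$$
is finite for both signs. The last integrand vanishes near $x=0$. For $x\ge1$,
$$
\mu(\pm g>x)\le M_\pm(x)\le\sigma\,\mu(\pm g>x)^{1/2},
$$
which gives (1).

(ii) For $h\le m/2$, we have $\kappa(h)\le Ch$. If the support is bounded on one side, then also $\kappa(h)\ge ch$ for some $c>0$. It remains to use
$$
\int_1^\infty t^{q-2}\Delta(t)dt=\int_{|g|>1}g^2\int_1^{|g|}t^{q-2}dt\,\mu(dg)
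$$
with $q=1$ and $q=2$. □

**Example 1.** The law with mass $1/2$ at each of $\pm\sqrt p$ is attainable if and only if $p\ge3$. For such $p$, there is a copula of continuous variates whose functional OGI only divides the population into two tied halves. The scores can be taken square integrable.

**Example 2.** Consider the densities proportional to $\exp(-|g/s|^\beta)$, where $s,\beta>0$. For $p=2$, exactly one scale $s$ is attainable for each $\beta$. For $p\ge3$, exactly one scale is attainable if $\beta\ge1$, and every scale is attainable if $\beta<1$. In particular, a Gaussian index must have variance $p$.

**Example 3.** Consider Student's law with $d>2$ degrees of freedom. For $p=2$, it is attainable after scaling to variance 2 if and only if $d>3$. For $p\ge3$, it is attainable at every scale.

## 6 Uniqueness

### 6.1 Two variates, or square integrable scores

The $L^2$ part of the next theorem is essentially Lemma 5 of [8]. We include it because the same argument covers it.

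**Theorem 3.** A bivariate copula has at most one solution. In any dimension, a copula has at most one $L^2$ solution. In both cases, $EG^2=p$.

*Proof.* Let $(y_i)$ and $(\tilde y_i)$ be such solutions. Multiply (2) by $(T_n\circ\tilde y_i)'(\xi)$ and integrate to obtain
$$
E\Big[G\sum_iT_n(\tilde Y_i)\Big]=\sum_i\int_{\{|\tilde y_i|<n\}}\frac{\tilde y_i'}{y_i'}\,d\xi.
$$
For $L^2$ solutions, dominated convergence applies on the left. It also applies for $p=2$, because $|T_n(\tilde Y_1)+T_n(\tilde Y_2)|\le|\tilde G|$, and $G,\tilde G\in L^2$ by Theorem 1. Thus $E[G\tilde G]=\sum_i\int\tilde y_i'/y_i'$.

Taking the two solutions equal gives $EG^2=p$. Exchanging them gives
$$
0\le E(G-\tilde G)^2=\sum_i\int_0^1\Big(2-\frac{\tilde y_i'}{y_i'}-\frac{y_i'}{\tilde y_i'}\Big)d\xi.
$$
The integrands are non-positive, so $y_i'=\tilde y_i'$. Both functions are centered, so they coincide. □

### 6.2 A copula with two indices

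**Theorem 4.** Let $p\ge3$ and $M>p$. There is an exchangeable copula with an almost everywhere positive density that has two solutions with the following properties.

(i) Both are $L^q$ solutions for every $1\le q<2$.

(ii) Their indices satisfy $M<EG^2<\infty$ and $E\tilde G^2=p$.

(iii) With positive probability, $G$ and $\tilde G$ put two independent individuals in opposite orders.

Lemma 5 provides the first solution. For $j\ge j_0\ge1$, let $\mu_j$ be uniform on $[-2^j/j^2,\,2^j/j^2]$ with mass $\pi_j=c_0j^24^{-j}$, where $c_0$ makes the total mass one. Then
$$
2^jA_j=\frac{c_0}2,\qquad \int g^2d\mu_j=\frac{c_0}{3j^2}.
$$
The variance is finite, so $(B_j)$ is bounded and (12) holds. The variance is at least $\inf_{j\ge j_0}4^j/(3j^4)$, which exceeds $M$ for large $j_0$. Fix such a $j_0$. Since $\sum_j2^{jq}\pi_j<\infty$ for all $q<2$, the vector $\boldsymbol Y$ in (13) gives a solution with the properties required of $G$ in (i) and (ii).

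Multiply $\boldsymbol Y$ by an independent fair sign. This preserves (4). It also preserves the description (13), because $\mu_j$ and $\omega$ are even. We may thus assume that $\boldsymbol Y$ and $-\boldsymbol Y$ have the same law.

Since $2^j/j^2\to\infty$, the vector $\boldsymbol Y$ has a density that is locally bounded away from zero on $\mathbb R^p$. Its copula is the one in the theorem. The common marginal density $f$ is positive and continuous, and
$$
f(t)\le C\sum_j\pi_jv_{s_j}(t)\le C'(1+|t|)^{-5/2}, \tag{15}
$$
because $\sum_j\pi_js_j^{3/2}<\infty$.

For a function $\varphi$, put $G_\varphi=\sum_i\varphi(Y_i)$. Let $\mathcal C$ be the set of odd non-decreasing $\varphi:\mathbb R\to\mathbb R$ with $\|G_\varphi\|_2<\infty$. The following estimate is proved in Appendix A.2.

**Lemma 6.** For each $\gamma>1$, there is $C_\gamma$ such that $|\varphi(t)|\le C_\gamma\|G_\varphi\|_2(1+|t|)^\gamma$ for all $\varphi\in\mathcal C$ and $t\in\mathbb R$.

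*Proof of Theorem 4.* We obtain the second solution by minimizing the energy used in [8] and [9] over $\mathcal C$.

*Step 1: a minimizer exists.* Let $\nu$ be the law of $Y_1$, and let $Q_\varphi=f\,d\varphi$, where $d\varphi$ is the Stieltjes measure. Use (15) and Lemma 6 with $\gamma=3/2$, and sum over dyadic intervals. This gives
$$
Q_\varphi(\mathbb R)\le C\|G_\varphi\|_2,\qquad Q_\varphi(\{|t|>T\})\le C\|G_\varphi\|_2/T\quad(T\ge1). \tag{16}
$$
Let $\varphi'$ denote the almost everywhere derivative. Then $-E\log\varphi'(Y_1)$ is the relative entropy of $\nu$ with respect to $Q_\varphi$. The Donsker–Varadhan formula ([2], Lemma 1.4.3, after normalizing $Q_\varphi$) states that
$$
-E\log\varphi'(Y_1)=\sup_{\chi\in C_b(\mathbb R)}\Big\{\int\chi\,d\nu-\log\int e^\chi dQ_\varphi\Big\}. \tag{17}
$$
Define
$$
\Psi(\varphi)=\tfrac12\|G_\varphi\|_2^2-pE\log\varphi'(Y_1).
$$
It is finite at the identity map. By (16) and (17) with $\chi=0$,
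$$
\Psi(\varphi)\ge\tfrac12\|G_\varphi\|_2^2-p\log(C\|G_\varphi\|_2).
$$
Thus $\Psi$ is bounded below, and $\|G_{\varphi_n}\|_2$ is bounded along a minimizing sequence.

By Lemma 6 and Helly's theorem, a subsequence converges pointwise to an odd non-decreasing $\varphi$. Fatou's lemma gives $\|G_\varphi\|_2\le\liminf\|G_{\varphi_n}\|_2$. By (16) and the continuity of $f$, we have $Q_{\varphi_n}\to Q_\varphi$ weakly. The right side of (17) is lower semicontinuous under this convergence. Hence $\varphi$ minimizes $\Psi$ on $\mathcal C$.

*Step 2: the Stein identity.* Put $\tilde Y_i=\varphi(Y_i)$ and $\tilde G=G_\varphi$. The $\tilde Y_i$ belong to $L^q$ for every $q<2$ by Lemma 6, and they are centered by symmetry. Differentiating $\Psi(\tau\varphi)$ at $\tau=1$ gives $E\tilde G^2=p$.

Let $\zeta\in C_c^\infty$ be odd. For small $|\tau|$, the function $\varphi+\tau\,\zeta\circ\varphi$ belongs to $\mathcal C$ and has the derivative $\varphi'\,(1+\tau\,\zeta'\circ\varphi)$ almost everywhere. Differentiating $\Psi$ at $\tau=0$ and using exchangeability, we get
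$$
E[\tilde G\zeta(\tilde Y_i)]=E[\zeta'(\tilde Y_i)].
$$
For even $\zeta$, both sides vanish by symmetry. By Lemma 1(b), $\tilde Y_i$ has the continuous density $\tilde f(t)=E[\tilde G;\tilde Y_i>t]$.

*Step 3: regularity.* Since $\Psi(\varphi)<\infty$, we have $\varphi'>0$ almost everywhere, so $\varphi$ is strictly increasing. Let $F$ and $\tilde F$ be the distribution functions of $Y_1$ and $\tilde Y_1$. Then $\tilde F\circ\varphi=F$ and
$$
k(t):=E[\tilde G;Y_1>t]=\tilde f(\varphi(t))\ge0.
$$
Differentiation gives $k\varphi'=f$ almost everywhere.

The function $k$ is Lipschitz. Indeed, Lemma 6 and (13) give $|\tilde G|\le Cs_J^{3/2}(1+|\boldsymbol Z|)^{3/2}$. Given $(J,G)$, the event $t<Y_1\le t'$ confines $Z_1$ to an interval of length $(t'-t)/s_J$. The conditional density of $\boldsymbol Z$ is at most $Ce^{-c|\boldsymbol z|}$, so
$$
|k(t)-k(t')|\le C(t'-t)\sum_j\pi_js_j^{1/2}.
$$

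If $k(t_0)=0$, then $\varphi'(t)\ge c/|t-t_0|$ almost everywhere near $t_0$. This is impossible for a finite monotone function. Hence $k>0$.

If $\varphi$ had a jump at $t_0$, then $\tilde f$ would vanish on $[\varphi(t_0-),\varphi(t_0+)]$, which contradicts $k(t_0)>0$. Thus $\varphi$ is continuous, and $\tilde f$ is positive on its range. It follows that $\varphi=\tilde F^{-1}\circ F$ is $C^1$, with $\varphi'=f/k>0$.

Put $\tilde y=\varphi\circ F^{-1}$. For $X_i=F(Y_i)$, we have
$$
\frac1{\tilde y'(\xi)}=k(F^{-1}(\xi))=E[\tilde G;X_i>\xi].
$$
So $(\tilde y,\dots,\tilde y)$ is a solution for the same copula. This proves (i) and (ii).

*Step 4: the rankings differ.* Suppose that (iii) fails. Since $\varphi$ is continuous and $\boldsymbol Y$ has full support, $\sum_it_i<\sum_it_i'$ then implies $\sum_i\varphi(t_i)\le\sum_i\varphi(t_i')$. By continuity, $\sum_i\varphi(t_i)$ depends only on $\sum_it_i$. Thus $\varphi$ is additive, and $\varphi(t)=\tau t$ for some $\tau>0$. Now $k=\tau f$ and $k\varphi'=f$ give $\tau=1$, which contradicts (ii). □

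## 7 Discussion

### 7.1 Positive dependence

In our constructions, large scores nearly cancel each other. Some negative dependence is necessary for non-uniqueness, and for a variance other than $p$.

To see this, suppose that every bivariate margin satisfies $C_{ij}(\xi,\eta)\ge\xi\eta$. Then $E[Y_j;Y_i>t]\ge0$ for every solution, and (3) gives $E[Y_i;Y_i>t]\le f_i(t)$. Integrating over $t$ yields $EY_i^2\le1$, so Theorem 3 applies. We have not determined which laws are attainable within this class of copulas.

### 7.2 Infinite variance

Theorem 1 covers all laws for $p=2$, and Theorem 2 covers all laws for $p\ge3$ and $q\ge2$. We have not classified laws of infinite variance for $p\ge3$ and $q<2$. In that case the numbers $B_j$ are unbounded, and the choice of blocks in Section 4.4 does not apply.

## A Appendix

### A.1 Proof of Lemma 4

Put $\ell(t)=e^{-2|t|}$, which is a probability density. Define
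$$
\omega_0(\boldsymbol z)=v(z_1)\prod_{i=2}^{p-1}\ell(z_i),\qquad \boldsymbol z\in H.
$$
Let $\omega$ be the average of $\omega_0$ over all permutations of the $p$ coordinates. These permutations preserve the measure on $H$. The marginal of $\omega$ is
$$
u=\frac1p\{v+(p-2)\ell+v*\ell^{*(p-2)}\}.
$$
Part (a) follows from $|v'|=v$, $|\ell'|=2\ell$, $\ell\le2v$ and $v*\ell\le2v$.

For (b), put $r_0(t)=s\,r(st+g/p)$. Then $|r_0|\le v/(6p)$, and $r_0$ has zero integral and zero first moment. Its primitive
$$
R(t)=\int_{-\infty}^tr_0=-\int_t^\infty r_0
$$
satisfies $|R|\le v/(6p)$ and $\int R=0$. Define
$$
\rho(\boldsymbol z)=\{r_0(z_1)\ell(z_2)-R(z_1)\ell'(z_2)\}\prod_{i=3}^{p-1}\ell(z_i).
$$
Then $|p\rho|\le\omega_0/2$.

The marginal of $\rho$ in $z_1$ is $r_0$. Its marginals in $z_2,\dots,z_{p-1}$ vanish, because $\int r_0=\int R=0$. Its marginal in $z_p=-(z_1+\dots+z_{p-1})$ also vanishes, because $r_0*\ell=R*\ell'$. The average of $\omega_0+p\rho$ over all permutations is therefore a probability density between $\omega/2$ and $3\omega/2$, with marginal $u+r_0$. This is the required density of $\boldsymbol Z$. □

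### A.2 Proof of Lemma 6

Put $\lambda=(p-1)^{1/\gamma}$, so that $1<\lambda<p-1$. For $t\ge1$, consider the event
$$
D_t=\{Y_1\ge\lambda t,\ Y_2\ge-t,\dots,Y_p\ge-t\}.
$$
We claim that $P(D_t)\ge ct^{-2}$ for some $c>0$.

Since $\lambda<p-1$, the inequalities $z_1>\lambda$ and $z_2,\dots,z_p>-1$ define a non-empty open subset of $H$. Choose a ball $U\subset H$ and $\delta>0$ such that $\boldsymbol z+a\mathbf 1_p$ satisfies them for all $\boldsymbol z\in U$ and $|a|\le\delta$.

For large $t$, take $j$ with $s_j\le t<2s_j$. On $\{J=j\}$, we have $|G|/(pt)\le j^{-2}\le\delta$. By (13), $D_t$ contains the event $\{J=j,\ \boldsymbol Z\in(t/s_j)U\}$. Since $\omega$ is positive and continuous, this event has probability at least $c'\pi_j\ge ct^{-2}$. For $t$ in a bounded range, the claim follows because $\boldsymbol Y$ has a positive density.

Let $\varphi\in\mathcal C$. On $D_t$, we have $G_\varphi\ge\varphi(\lambda t)-(p-1)\varphi(t)$. Hence
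$$
\varphi(\lambda t)\le(p-1)\varphi(t)+Ct\|G_\varphi\|_2,\qquad t\ge1.
$$
In the same way, the event $\{\min_iY_i\ge1\}$ gives $\varphi(1)\le C\|G_\varphi\|_2$. Iterating and using $\lambda<p-1$, we obtain
$$
\varphi(\lambda^n)\le C'(p-1)^n\|G_\varphi\|_2=C'\lambda^{n\gamma}\|G_\varphi\|_2.
$$
The lemma follows because $\varphi$ is odd and non-decreasing. □
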